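\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\asym}{asym}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\1}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\tP}{\widetilde P_n}
\newcommand{\tmu}{\widetilde\mu_n}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\trel}{t_{\mathrm{rel}}}

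\title{Sliding-Window Count Kernels and the Triangle Sum:\\
Sharp Spectral-Gap Bounds and the Critical Dimension Six}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\tP$ be the conditionally resampled count kernel for length-$n$ windows of a finite irreducible reversible chain $P$. Xiang, Xin and Zhang asked whether $\Gap(\tP)$ is always at least a constant times $\Gap(P)/n$. We show that this comparison has a critical dimension, and we identify the spectral quantity responsible: the triangle sum $\nabla=\sum_{j\ge2}(1-\lambda_j)^{-3}$. For every such $P$ and every $n\ge 2$, we prove
\[
\Gap(\tP)^{-1}\le C\bigl(n\,\tmix+\sqrt{n\nabla}\bigr),
\]
where $C$ is universal and $\tmix$ is the mixing time of the lazy chain. Nonlinear statistics built from cut points give matching bounds. On the tori $\Z_L^d$, the proposed comparison holds uniformly in $L$ and $n$ if and only if $d\le5$. It fails by a factor of order $(\log L)^{1/3}$ when $d=6$, and of order $L^{d/3-2}$ when $d\ge7$. For $d\ne6$ we determine the order of the gap for all $L$ and $n$. Over all connected graphs with $m$ vertices, the worst loss has order $m^{1/3}$, and bounded-degree expanders attain it.
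\end{abstract}

\tableofcontents

\section{Introduction}

The occupation counts of a Markov path say where the path has been. They may also reveal much about the order of the visits, because only some orderings are likely. This residual information determines how strongly a count statistic can fluctuate, relative to its change under one shift of the window.

Let $P$ be an irreducible reversible kernel on a set $\Omega$ of $m\ge2$ states, and let $(X_t)$ be the stationary chain. Write $Y_t$ for the count vector of $(X_{t+1},\dots,X_{t+n})$. Xiang, Xin and Zhang~\cite{XXZ} introduced the reversible kernel
\[
\tP(\eta,\xi):=\Pp(Y_1=\xi\mid Y_0=\eta).
\]
They proved that its spectral gap has order $1/n$ for each fixed $P$ with strictly positive entries. They also asked whether
\begin{equation}\label{eq:question}
\Gap(\tP)\ge c\,\frac{\Gap(P)}{n}
\end{equation}
holds with a universal constant and without positivity \cite[Sections~3.5 and~9]{XXZ}. Linear statistics give the reverse inequality when $m\ge3$. So \eqref{eq:question} would mean that no count statistic relaxes much more slowly than the linear ones.

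We prove a lower bound for every irreducible reversible kernel and show that it is sharp on tori and expanders. Inequality \eqref{eq:question} turns out to be a low-dimensional phenomenon.

\subsection*{Background, main results, and proof strategy}

Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_m$ be the eigenvalues of $P$. Put $\trel:=1/\Gap(P)=1/(1-\lambda_2)$, and let $\tmix$ be the total-variation mixing time of the lazy version of $P$. Define the \emph{triangle sum}
\[
\nabla:=\sum_{j=2}^m\frac1{(1-\lambda_j)^3}.
\]
This is the trace of the cube of the Green operator on mean-zero functions. We name it after the analogous diagram in percolation~\cite{AN}.

\begin{theorem}[Spectral-gap lower bound for all reversible chains]\label{thm:main}
There is a universal constant $C$ such that, for every finite irreducible reversible $P$ and every $n\ge2$,
\begin{equation}\label{eq:main}
\Gap(\tP)^{-1}\le C\min\bigl\{n\,\trel+n^2,\ \ n\,\tmix+\sqrt{n\nabla}\bigr\}.
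\end{equation}
In particular, for a universal $c>0$,
\begin{equation}\label{eq:main-uniform}
\Gap(\tP)\ge\frac{c}{n\,(\tmix+\nabla^{1/3})}.
\end{equation}
\end{theorem}

The kernel $P$ may have zero entries and may be periodic. The next two theorems show that the triangle sum describes the true behavior of the gap.

\begin{theorem}[The critical dimension is six]\label{thm:torus}
Let $P$ be simple random walk on $\Z_L^d$, with $L\ge3$. With constants depending only on $d$,
\begin{equation}\label{eq:torus-inf}
\inf_{n\ge2}\frac{n\Gap(\tP)}{\Gap(P)}\asymp
\begin{cases}
1,&d\le5,\\
(\log L)^{-1/3},&d=6,\\
L^{2-d/3},&d\ge7.
\end{cases}
\end{equation}
Equivalently, $\inf_n n\Gap(\tP)\asymp\nabla^{-1/3}$ in every dimension. Moreover, for all $n\ge2$,
\begin{equation}\label{eq:torus-all}
\Gap(\tP)^{-1}\asymp
\begin{cases}
nL^2,&d\le5,\\
nL^2+\min\{n^2,\sqrt{nL^d}\},&d\ge7.
\end{cases}
\end{equation}
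\end{theorem}

\begin{theorem}[General graphs and expanders]\label{thm:expander}
Let $P$ be simple random walk on a connected simple graph with $m\ge3$ vertices. For a universal $c>0$ and all $n\ge2$,
\begin{equation}\label{eq:graphs}
\Gap(\tP)\ge\frac{c}{m^{1/3}}\,\frac{\Gap(P)}n.
\end{equation}
Suppose also that all degrees are at most $\Delta$ and that $\max_{j\ge2}|\lambda_j|\le\lambda<1$. Then, with constants depending only on $\Delta$ and $\lambda$,
\begin{equation}\label{eq:expander}
\Gap(\tP)^{-1}\asymp\min\{n^2,\sqrt{nm}\},\qquad 2\le n\le m/(\log m)^2.
\end{equation}
Thus \eqref{eq:graphs} is attained, up to a constant, at $n\asymp m^{1/3}$.
\end{theorem}

\paragraph{Proof strategy.}
The following heuristic explains the exponents. When the counts reveal the order of the path, the count chain slides the path forward or backward at random, and needs about $n^2$ steps to renew it. In that time an end of the path traces a tree-indexed walk with about $n^2$ vertices. If the end touches the body of the path, it closes a loop whose orientation is invisible in the counts, and part of the order is lost. A tree-indexed walk has dimension four and the body has dimension two, which suggests the critical dimension six. On an expander, such contacts begin when $n^2\cdot n\approx m$.

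The proof of Theorem~\ref{thm:main} has two parts. First, a martingale argument bounds the variance by the difference between conditioning on a segment at the start of the window and conditioning on the same segment at its end. Second, we compare these two conditionings by making the walks issued from the two ends of the segment coalesce. This closes a loop, and the two resulting windows have equal counts. The coalescing law is far from stationary. A weighted Cauchy--Schwarz inequality bounds its cost by a trace of three Green operators.

For the upper bounds, we observe that the counts determine the cut points of the path and their distances in time from its ends. From these we build statistics that fade out near the ends and therefore change slowly under a shift.

The closest earlier work is~\cite{XXZ}. Its general lower bound contains the factor $(\min_{x,y}P(x,y))^4$, so it does not apply to the walks in Theorems~\ref{thm:torus} and~\ref{thm:expander}. Several of our ingredients come from elsewhere. The sliding motion is the slithering-snake algorithm of polymer simulation, whose $n^2$ time scale is discussed by Sokal~\cite{Sokal}. Reversal of a terminal loop is P\'osa's rotation~\cite{Posa}, also known as the backbite move~\cite{Mansfield}. Our regeneration uses the splitting method of Athreya--Ney and Nummelin~\cite{AthreyaNey,Nummelin} and the separation bound of Aldous and Diaconis~\cite{AD}. The weighted inequality follows the path method with edge lengths~\cite{DS,Kahale}.

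Six is already known to be the critical dimension for the branching capacity of a random walk range; see Schapira~\cite{Schapira}. The double sum of Green functions in Section~\ref{sec:torus}, and the use of its concentration, parallel that paper and Lawler's work in dimension four~\cite{Lawler}. We prove the estimate we need directly.

\subsection*{Organization of the paper}

Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:kernel} recalls the facts about $\tP$ that we use. Section~\ref{sec:lower} proves Theorem~\ref{thm:main}. Section~\ref{sec:upper} gives upper bounds on high-dimensional graphs. Sections~\ref{sec:expander} and~\ref{sec:torus} treat expanders and tori. Section~\ref{sec:remaining} records what remains open.

\section{Notation and conventions}\label{sec:notation}

The stationary law of $P$ is $\pi$, and the stationary chain $(X_t)$ is indexed by $\Z$. We write $X[s,t]=(X_s,\dots,X_t)$ and use $\|\cdot\|$ for the $L^2$ norm of a random variable. As in~\cite{XXZ}, $\Gap$ is the Poincar\'e gap: $\Gap(K)^{-1}$ is the smallest $A\ge0$ such that $\Var(f)\le A\,\cE_K(f,f)$ for all $f$.

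For a path $a=(a_0,\dots,a_r)$, put $|a|=r$ and $p(a)=\prod_{j=1}^rP(a_{j-1},a_j)$, and let $\bar a$ be its reversal. Juxtaposition of paths means concatenation, with the common endpoint written once. The truncated Green operators are
\[
G_j:=\sum_{r=0}^jP^r.
\]

Let $Q=(\mathrm{Id}+P)/2$. Then $\tmix\ge1$ is the least $t$ with $\max_x\|Q^t(x,\cdot)-\pi\|_{\mathrm{TV}}\le1/4$. Throughout,
\[
T:=2\tmix.
\]
Reversibility and Cauchy--Schwarz give, with $t=\tmix$,
\begin{equation}\label{eq:minor}
\frac{Q^T(x,y)}{\pi(y)}=\sum_z\frac{Q^t(x,z)Q^t(y,z)}{\pi(z)}
\ge\Bigl(\sum_z\min\{Q^t(x,z),Q^t(y,z)\}\Bigr)^2\ge\frac14.
\end{equation}
It follows that $(1-\Gap(P)/2)^T\le3/4$, and hence
\begin{equation}\label{eq:trel}
\trel\le2T.
\end{equation}

The letters $c,C$ denote positive constants that may change from line to line. They are universal in Section~\ref{sec:lower}.

\section{The count kernel and its Dirichlet form}\label{sec:kernel}

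Let $N(u)$ be the count vector of a path $u$, and let $\tmu$ be the law of $Y_0$. The kernel $\tP$ is irreducible and reversible on the support of $\tmu$, and
\[
\cE_{\tP}(F,F)=\tfrac12\,\E\bigl[(F(Y_1)-F(Y_0))^2\bigr];
\]
see \cite[Propositions~3.1 and~3.2]{XXZ}. We also use the bound from linear statistics \cite[Corollary~5.2 and Remark~5.3]{XXZ}:
\begin{equation}\label{eq:linear}
\Gap(\tP)\le2\,\frac{\Gap(P)}n,\qquad m\ge3,\ n\ge2.
\end{equation}

Given a function $F$ of the count vector and a two-sided path $w$, write
\[
F_t(w):=F\bigl(N(w[t-n+1,t])\bigr).
\]
Thus $F_t$ is the statistic of the window that ends at time $t$. The path is $X$ unless another is specified. Put $\varepsilon^2:=2\cE_{\tP}(F,F)$. By stationarity,
\begin{equation}\label{eq:slide}
\|F_t-F_{t-1}\|=\varepsilon,\qquad \|F_t-F_s\|\le|t-s|\,\varepsilon.
\end{equation}

\section{Proof of the lower bound}\label{sec:lower}

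Fix $F$, and assume without loss of generality that $\tmu(F)=0$.

\subsection{Reduction to two estimates}

For $0\le k\le n-1$, define
\[
A_k:=\E\bigl[F_k\mid X[0,k]\bigr],\qquad
B_k:=\E\bigl[F_{n-1}\mid X[0,k]\bigr],\qquad
\asym_k:=\|A_k-B_k\|.
\]
The known segment lies at the end of the window in $A_k$ and at its start in $B_k$. Note that $\asym_{n-1}=0$. These asymmetries link the variance to the Dirichlet form.

\begin{proposition}[Variance bounds]\label{prop:variance}
For every $n\ge2$,
\begin{equation}\label{eq:short}
\Var_{\tmu}(F)\le2n(n+\trel)\,\varepsilon^2.
\end{equation}
If $S\ge1$ is an integer and $n\ge2T+S$, then
\begin{equation}\label{eq:long}
\Var_{\tmu}(F)\le\bigl[(2T+S+\trel)^2+2nS\bigr]\varepsilon^2+\frac2S\sum_{k=2T}^{n-1}\asym_k^2.
\end{equation}
\end{proposition}

\begin{proposition}[Asymmetry controlled by the triangle sum]\label{prop:asym}
For $n>2T$,
\[
\sum_{k=2T}^{n-1}\asym_k^2\le C\,(nT^2+\nabla)\,\varepsilon^2.
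\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first entry of the minimum in \eqref{eq:main} comes from \eqref{eq:short}. For the second, take $S=T+\lceil\sqrt{\nabla/n}\,\rceil$, so that $nT^2+\nabla\le nS^2$. If $n\ge3S$, the two propositions and \eqref{eq:trel} give
\[
\Var_{\tmu}(F)\le\bigl(25S^2+2nS+CnS\bigr)\varepsilon^2\le CnS\,\varepsilon^2.
\]
If $n<3S$, the same bound follows from \eqref{eq:short}. Since $nS\le2nT+\sqrt{n\nabla}$, this proves \eqref{eq:main}. To obtain \eqref{eq:main-uniform}, use the first entry and \eqref{eq:trel} when $n\le\nabla^{1/3}$, and the second entry otherwise.
\end{proof}

\subsection{The variance bounds}

\begin{proof}[Proof of Proposition~\ref{prop:variance}]
Let $f(x):=\E[F_{n-1}\mid X_0=x]$. Then $\pi(f)=0$ and $\pi(f^2)\le\Var_{\tmu}(F)$. Time reversal preserves both the law of $X$ and the counts, so we also have $f(x)=\E[F_0\mid X_0=x]$.

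Let $r$ be the odd element of $\{n,n+1\}$. Then $\lambda_j^r\le e^{-n/\trel}$ for every $j\ge2$, and the Markov property gives
\[
\E[F_0F_{n-1+r}]=\langle f,P^rf\rangle_\pi\le e^{-n/\trel}\Var_{\tmu}(F).
\]
By \eqref{eq:slide},
\[
2(1-e^{-n/\trel})\Var_{\tmu}(F)\le\|F_{n-1+r}-F_0\|^2\le4n^2\varepsilon^2.
\]
Since $(1-e^{-x})^{-1}\le1+1/x$, this proves \eqref{eq:short}.

The sequence $(B_k)$ is a martingale with $B_{n-1}=F_{n-1}$. We first bound its early values. The identity $\E[F_{n-1}-F_n\mid X_0]=(f-Pf)(X_0)$ gives $\pi(f^2)^{1/2}\le\trel\,\varepsilon$. Also $\E[F_{n-1+k}\mid X[0,k]]=f(X_k)$. Therefore
\begin{equation}\label{eq:initial}
\|B_k\|\le(k+\trel)\,\varepsilon.
\end{equation}

Now let $j<k$. The Markov property gives $A_j=\E[F_j\mid X[0,k]]$, so $\|A_k-A_j\|\le(k-j)\varepsilon$. Since $B_j$ is the best approximation of $B_k$ by a function of $X[0,j]$,
\begin{equation}\label{eq:increment}
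\|B_k-B_j\|\le\|B_k-A_j\|\le\asym_k+(k-j)\,\varepsilon.
\end{equation}

Choose $k_0\in\{2T,\dots,2T+S-1\}$. Observe the martingale at the times $k_0,k_0+S,k_0+2S,\dots$ that are smaller than $n-1$, and at time $n-1$. The squared spacings sum to at most $nS$. Orthogonality of the increments, \eqref{eq:initial} and \eqref{eq:increment} give
\[
\Var_{\tmu}(F)\le\bigl[(k_0+\trel)^2+2nS\bigr]\varepsilon^2
+2\sum_{\substack{2T\le k\le n-1\\ k\equiv k_0\ (\mathrm{mod}\ S)}}\asym_k^2.
\]
Averaging over $k_0$ proves \eqref{eq:long}.
\end{proof}

\subsection{A regeneration lemma}

Let $q$ be the binomial law with parameters $T$ and $1/2$, so that $Q^T=\sum_rq(r)P^r$. Write $q^{*j}$ for its $j$-fold convolution.

\begin{lemma}[Two consecutive regenerations]\label{lem:regen}
The chain started at any state can be written as $\alpha\beta\omega$, where $\alpha$ and $\beta$ are finite paths. Let $Z$ be the last state of $\beta$. The decomposition can be chosen, together with a random integer $I\ge1$ and an initial segment $\alpha^\circ$ of $\alpha$, so that the following hold.
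\begin{enumerate}
\item[(a)] $I$ is geometric with parameter $1/16$. Moreover, $|\beta|\le T$, $|\alpha\beta|\le|\alpha^\circ|+2T$, and $|\alpha\beta|\le2TI$.
\item[(b)] $Z$ has law $\pi$ and is independent of $(I,\alpha^\circ,\alpha)$. Given $(I,\alpha^\circ,\alpha,\beta)$, the path $\omega$ is a $P$-chain started at $Z$.
\item[(c)] $\beta$ is independent of $(I,\alpha^\circ)$, and for every $\phi\ge0$,
\[
\E\Bigl[\sum_{v=0}^{|\beta|}\phi(\beta_v)\Bigm|Z\Bigr]\le4\,(G_T\phi)(Z).
\]
\item[(d)] $\Pp(I=i,\ \alpha=a,\ \beta=b)\le q^{*(2i-1)}(|a|)\,q(|b|)\,p(a)p(b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Divide the trajectory into rounds whose lengths are i.i.d.\ with law $q$ and independent of the trajectory. Using further independent randomness, declare a round from $y$ to $z$ successful with probability $\pi(z)/(4Q^T(y,z))$. This is at most one by \eqref{eq:minor}. Whatever happened earlier, a round succeeds with probability $1/4$. Given success, a round started at $y$ traces a path $b$ ending at $z$ with probability
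\[
\nu_y(b)=q(|b|)\,p(b)\,\frac{\pi(z)}{Q^T(y,z)}.
\]
Under $\nu_y$ the endpoint has law $\pi$, for every $y$.

Let $I$ be the least $i$ such that rounds $2i-1$ and $2i$ both succeed. Let $\alpha^\circ$ consist of the first $2I-2$ rounds and $\alpha$ of the first $2I-1$ rounds. Let $\beta$ be round $2I$, and let $\omega$ be the rest. Part (a) is immediate, and (d) follows by dropping the conditions on successes and failures.

Given $(I,\alpha^\circ)$, rounds $2I-1$ and $2I$ are drawn successively from the laws $\nu$. The later rounds are unconditioned. This proves (b). It also shows that $\beta$ is independent of $(I,\alpha^\circ)$, with
\[
\Pp(\beta=b)=\pi(b_0)\nu_{b_0}(b)\le4q(|b|)\,\pi(b_0)p(b)=4q(|b|)\,\pi(z)p(\bar b).
\]
So, given $Z=z$, the law of $\bar\beta$ is at most four times the law of a chain started at $z$ and run for an independent time with law $q$. This gives (c).
\end{proof}

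\subsection{From asymmetry to the Dirichlet form}

\begin{proof}[Proof of Proposition~\ref{prop:asym}]
Let $2T\le k\le n-1$, and let $\gamma$ be a stationary path with $k$ steps.

\medskip
\noindent\textbf{Step 1. Two ways of extending the segment.}

Apply Lemma~\ref{lem:regen} to a \emph{right walk} $\alpha\beta\omega$ started at $\gamma_k$ and to a \emph{left walk} $\alpha'\beta'\omega'$ started at $\gamma_0$. Primes always refer to the left walk, and each walk is understood to carry its decomposition and its index $I$ or $I'$. Form the two-sided path
\[
W:=\overline{\alpha'\beta'\omega'}\;\gamma\;\alpha\beta\omega,\qquad W[0,k]=\gamma.
\]
In this proof $F_t$ means $F_t(W)$. Put $\sigma=|\alpha\beta|$ and $\sigma'=|\alpha'\beta'|$.

Under $\Pp$, the two walks are independent given $\gamma$. By reversibility, $W$ is then the stationary chain.

Under $\Q$, the two walks coalesce. Given $\gamma$, draw one state $Z$ from $\pi$. Given $(\gamma,Z)$, draw $(I,\alpha^\circ,\alpha,\beta)$ and its primed counterpart independently, each from its law conditioned on ending at $Z$. Finally let $\omega=\omega'$ be one further independent chain started at $Z$.

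Conditionally on $\gamma$, the law $\Q$ has three properties.
\begin{enumerate}
\item[(Q1)] Each walk has the same law as under $\Pp$.
\item[(Q2)] $(I,\alpha)$ is independent of the left walk, and $(I',\alpha')$ is independent of the right walk.
\item[(Q3)] $(\beta,\beta',\omega)$ is independent of $(I,I')$, and its three components are independent given $Z$.
\end{enumerate}
Property (Q1) holds because $Z$ has law $\pi$. For (Q2), the pair $(I,\alpha)$ is independent of $Z$ by Lemma~\ref{lem:regen}(b), and is independent of the left walk given $Z$; the primed case is the same. Property (Q3) follows from the construction and Lemma~\ref{lem:regen}(c), since $Z$ is a function of $\beta$ and also of $\beta'$.

\medskip
\noindent\textbf{Step 2. Closing a loop.}

Let $\Lambda:=\{2T(I+I')\le n-1-k\}$. On this event $\ell:=\sigma'+k+\sigma\le n-1$. Under $\Q$, consider the window ending at $k+\sigma$ and the window starting at $-\sigma'$. On $\Lambda$, each consists of the loop $W[-\sigma',k+\sigma]$ and the states $\omega_1,\dots,\omega_{n-1-\ell}$. Hence
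\begin{equation}\label{eq:loop}
F_{k+\sigma}=F_{n-1-\sigma'}\qquad\text{on }\Lambda,\quad\Q\text{-almost surely}.
\end{equation}

The variable $F_k\1_\Lambda$ depends only on $\gamma$, the left walk and $I$. By (Q1) and (Q2), its conditional mean given $\gamma$ is the same under $\Pp$ and $\Q$. The same holds for $F_{n-1}\1_\Lambda$. Together with \eqref{eq:loop}, this gives
\begin{align}
A_k-B_k={}&\E_\Pp\bigl[(F_k-F_{n-1})\1_{\Lambda^c}\mid\gamma\bigr]
+\E_\Q\bigl[(F_k-F_{k+\sigma})\1_\Lambda\mid\gamma\bigr]\notag\\
&+\E_\Q\bigl[(F_{n-1-\sigma'}-F_{n-1})\1_\Lambda\mid\gamma\bigr].\label{eq:three}
\end{align}

We have $\Pp(\Lambda^c\mid\gamma)\le Ce^{-c(n-k)/T}$. By conditional Cauchy--Schwarz and \eqref{eq:slide}, the first term in \eqref{eq:three} has norm at most $Ce^{-c(n-k)/T}(n-k)\varepsilon\le CT\varepsilon$. The reflection $t\mapsto k-t$ preserves $\Q$ and exchanges the two walks, so the last two terms have equal norms.

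Split the second term at time $k+|\alpha|$. By (Q1) and (Q2), the pair $(\gamma,F_{k+|\alpha|}-F_k)$ has the same law under $\Q$ and $\Pp$. Conditional Cauchy--Schwarz then gives
\begin{align*}
\Bigl\|\E_\Q\bigl[|F_{k+|\alpha|}-F_k|\bigm|\gamma\bigr]\Bigr\|
&\le\sum_{u\ge1}\Bigl\|\E_\Pp\bigl[|F_{k+u}-F_{k+u-1}|\1_{\{2TI\ge u\}}\bigm|\gamma\bigr]\Bigr\|\\
&\le\varepsilon\sum_{u\ge1}\Pp(2TI\ge u)^{1/2}\le CT\varepsilon.
\end{align*}

Only the steps along $\beta$ remain. For a path $w=(w_{-n},\dots,w_0)$, put $D(w):=F_0(w)-F_{-1}(w)$. For $1\le v\le|\beta|$, let $W^v$ be the path $W[t-n,t]$ with $t=k+|\alpha|+v$, reindexed by $-n,\dots,0$. We have shown that
\begin{equation}\label{eq:reduce}
\asym_k\le CT\varepsilon+2\|V_k\|,\qquad
V_k:=\E_\Q\Bigl[\1_\Lambda\sum_{v=1}^{|\beta|}|D(W^v)|\Bigm|\gamma\Bigr].
\end{equation}

\medskip
\noindent\textbf{Step 3. Choosing the weights.}

Define
\[
\kappa(x,y):=\frac{G_T(x,y)}{\pi(y)},\qquad h(w):=\sum_{l=2T}^n\kappa(w_0,w_{-l}).
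\]
The function $h$ measures how close the end of $w$ is to its body. It does not depend on $k$, and it is positive by \eqref{eq:minor}. Cauchy--Schwarz gives $V_k^2\le L_kM_k$, where
\[
L_k:=\E_\Q\Bigl[(II')^2\sum_{v=1}^{|\beta|}h(W^v)\Bigm|\gamma\Bigr],\qquad
M_k:=\E_\Q\Bigl[\frac{\1_\Lambda}{(II')^2}\sum_{v=1}^{|\beta|}\frac{D(W^v)^2}{h(W^v)}\Bigm|\gamma\Bigr].
\]
In view of \eqref{eq:reduce}, it suffices to prove
\begin{align}
L_k&\le C(nT^2+\nabla)\quad\text{for every $k$ and every $\gamma$},\label{eq:length}\\
\sum_{k=2T}^{n-1}\E M_k&\le3\varepsilon^2.\label{eq:congestion}
\end{align}

\medskip
\noindent\textbf{Step 4. The triangle estimate.}

Condition on $(\gamma,I,I')$. The quantity $h(W^v)$ is a sum of terms $\kappa(\beta_v,W_s)$ over distinct times $s$. By Lemma~\ref{lem:regen}(a), these times satisfy
\[
k+|\alpha^\circ|-n<s\le k+|\alpha^\circ|.
\]
We bound $h(W^v)$ by the sum over this whole range.

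The times $s\ge-|\alpha'|$ in the range give a list of at most $n$ states determined by $(\gamma,\alpha',\alpha^\circ)$. By (Q2) and Lemma~\ref{lem:regen}(c), this list is independent of $\beta$. For each fixed state $y$,
\[
\E_\Q\sum_v\kappa(\beta_v,y)\le4\sum_{z,x}\pi(z)G_T(z,x)\kappa(x,y)=4(T+1)^2.
\]
So these times contribute at most $4n(T+1)^2$ to the conditional mean of $\sum_vh(W^v)$.

The other times lie in $\beta'$ or in $\omega[0,n]$. Given $Z=z$, these two paths together visit a state $y$ at most $4G_T(z,y)+G_n(z,y)\le5G_n(z,y)$ times on average. By (Q3) and reversibility, their contribution is at most
\[
20\sum_{z,x,y}\pi(z)\,G_T(z,x)\,\frac{G_T(x,y)}{\pi(y)}\,G_n(z,y)=20\tr(G_T^2G_n).
\]
For $j\ge2$, the $j$th eigenvalue of $G_r$ is $(1-\lambda_j^{r+1})/(1-\lambda_j)$, which lies in $[0,2/(1-\lambda_j)]$. Hence
\[
\tr(G_T^2G_n)\le(T+1)^2(n+1)+8\nabla.
\]
These bounds are uniform in $(\gamma,I,I')$, and $\E_\Q[(II')^2\mid\gamma]$ is a universal constant. This proves \eqref{eq:length}.

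\medskip
\noindent\textbf{Step 5. Comparison with the stationary law.}

Fix $i,i'\ge1$ and $j=(j_1,j_2,j_3)$. Let $\mathcal A$ be the event that $(I,I')=(i,i')$ and $(|\alpha|,|\beta|,\sigma')=j$. Put
\[
\varpi(j):=q^{*(2i-1)}(j_1)\,q(j_2)\,q^{*2i'}(j_3),\qquad\text{so that}\quad\sum_j\varpi(j)=1.
\]
Consider compatible values $g,a,b,e,o$ of $\gamma,\alpha,\beta,\alpha'\beta',\omega[0,n]$, with $b$ and $e$ both ending at $z$. By Lemma~\ref{lem:regen}(d) and the definition of $\Q$, these values occur together with $\mathcal A$ with probability at most
\[
\frac{\varpi(j)}{\pi(z)}\;\pi(g_0)\,p(eo)\,p(gab).
\]
By reversibility, $\pi(g_0)p(eo)p(gab)$ is the stationary probability of the path $\overline{eo}\,gab$. Thus, on $\mathcal A$, the law of $W[-j_3-n,\,k+j_1+j_2]$ has density at most
\[
\varpi(j)\,\frac{\1\{X_{k+j_1+j_2}=X_{-j_3}\}}{\pi(X_{-j_3})}
\]
with respect to the stationary path law.

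Let $1\le v\le j_2$ and $\Phi:=D^2/h$. Apply the Markov property at time $k+j_1+v$, and shift that time to $0$. We obtain
\begin{equation}\label{eq:density}
\E_\Q\bigl[\1_{\mathcal A}\Phi(W^v)\bigr]\le\varpi(j)\,
\E\Bigl[\Phi(X[-n,0])\,\frac{P^r(X_0,X_{-l})}{\pi(X_{-l})}\Bigr],
\end{equation}
where $r=j_2-v$ and $l=j_3+k+j_1+v$. If $\Q(\mathcal A\cap\Lambda)>0$, then $0\le r\le T$ and $2T\le l\le n$. For fixed $j$, the map $(k,v)\mapsto(r,l)$ is injective. Summing \eqref{eq:density} therefore gives
\[
\sum_{k=2T}^{n-1}\E_\Q\Bigl[\1_{\mathcal A\cap\Lambda}\sum_{v=1}^{j_2}\Phi(W^v)\Bigr]
\le\varpi(j)\,\E\bigl[(\Phi h)(X[-n,0])\bigr]=\varpi(j)\,\varepsilon^2.
\]
Now sum over $j$, and then over $i,i'$ with weights $(ii')^{-2}$. Since $(\sum_ii^{-2})^2<3$, this proves \eqref{eq:congestion}.
\end{proof}

\begin{remark}[Positive kernels and two-state kernels]
Let $\delta<1$ be the Dobrushin coefficient of a strictly positive kernel. Then $\tmix\le C/(1-\delta)$ and $\trel\le1/(1-\delta)$, so \eqref{eq:main-uniform} gives $\Gap(\tP)\ge c(1-\delta)/(m^{1/3}n)$. Up to the universal constant, this replaces the factor $(\min_{x,y}P(x,y))^4\le m^{-4}$ in \cite[Theorem~1.1]{XXZ} by $m^{-1/3}$. When $m=2$, we have $\tmix\le C\trel$ and $\nabla^{1/3}=\trel$, so \eqref{eq:question} holds with an absolute constant.
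\end{remark}

\section{Upper bounds from cut points}\label{sec:upper}

In this section $P$ is simple random walk on a connected graph with $m\ge3$ vertices and degrees at most $\Delta$. We assume that, for some $\theta\ge3$ and $C_0$,
\begin{equation}\label{eq:heat}
P^j(x,y)\le C_0\,\rho_j,\qquad\rho_j:=(j+1)^{-\theta}+\frac1m,\qquad j\ge0,\quad x,y\in\Omega.
\end{equation}
Constants may now depend on $\Delta$, $\theta$ and $C_0$. We write $x\approx y$ when $\dist(x,y)\le1$ in the graph metric.

\begin{theorem}[Upper bound in high dimension]\label{thm:upper}
If \eqref{eq:heat} holds with $\theta>3$, then for every $n\ge2$,
\[
\Gap(\tP)\le\frac{C}{\min\{n^2,\sqrt{nm}\}}.
\]
\end{theorem}

The two lemmas below need only $\theta\ge3$. We use them again in dimension six.

\subsection{Test maps and cut times}

\begin{lemma}[Vector-valued test maps]\label{lem:test}
Let $\Psi$ assign a vector in $\mathbb R^\Omega$ to each path with $n-1$ or $n$ states. Suppose that $\Psi$ depends only on the count vector and vanishes at unvisited vertices. Put $\Psi^+=\Psi(X[0,n-1])$ and $\Psi^-=\Psi(X[1,n-1])$. If $n\max_x\pi(x)\le1/2$, then, in the Euclidean norm,
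\[
\Gap(\tP)\,\E|\Psi^+|^2\le4\,\E|\Psi^+-\Psi^-|^2.
\]
\end{lemma}

\begin{proof}
Each coordinate $\Psi_x^+$ is nonzero with probability at most $1/2$. By Cauchy--Schwarz, $\Var(\Psi_x^+)\ge\frac12\E(\Psi_x^+)^2$. By time reversal, $\Psi(X[1,n])-\Psi^-$ has the same law as $\Psi^+-\Psi^-$. So the Dirichlet forms of the coordinates sum to at most $2\E|\Psi^+-\Psi^-|^2$. Sum the Poincar\'e inequality over the coordinates.
\end{proof}

Call $i$ a \emph{cut time} of a path $u[a,b]$ if $a<i<b$ and $\dist(u_s,u_t)\ge2$ whenever $a\le s<i<t\le b$. The \emph{cut point} $u_i$ is then visited exactly once. Deleting it from the subgraph induced by the visited vertices leaves two components, $\{u_a,\dots,u_{i-1}\}$ and $\{u_{i+1},\dots,u_b\}$. We call these its \emph{sides}. Their total counts, $i-a$ and $b-i$, are their \emph{masses}.

Conversely, a vertex with count one whose deletion disconnects the induced subgraph is a cut point, because the parts of the path before and after it are each connected. Therefore \emph{the cut points, their sides and the masses of the sides are functions of the count vector}.

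\begin{lemma}[Cut times have positive density]\label{lem:cut}
There are constants $K$ and $c>0$ with the following property. If $M\le m^{2/5}$ and $K\le i\le M-K$, then, from any starting vertex, $X[0,M]$ has a cut time in $[i-K,i+K]$ with probability at least $c$.
\end{lemma}

\begin{proof}
Run the walk for $2M$ steps. For fixed $r$, the expected number of pairs $s\le i\le t$ with $t-s\ge h$ and $\dist(X_s,X_t)\le r$ is at most
\[
C_r\sum_{l=h}^{2M}(l+1)\rho_l\le C_r'\bigl(h^{-1}+M^{-1/2}\bigr).
\]
Choose $K_1$, then $K_2\ge K_1$, and then $K\ge K_2+2$, so that this is at most $1/4$ both for $(r,h)=(1,K_1)$ and for $(r,h)=(K_1,K_2)$. With probability at least $1/2$, neither kind of pair occurs.

On that event, choose $s\le i$ and $t\ge i+K_1$ to minimize $r:=\dist(X_s,X_t)$. Then $2\le r\le K_1$ and $t-s<K_2$. Replace $X[s,t]$ by a geodesic $(g_0,\dots,g_r)$, making all choices by a fixed rule. By minimality, for $u\le s$,
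\[
\dist(X_u,g_j)\ge\dist(X_u,X_t)-(r-j)\ge j.
\]
Also $\dist(X_u,X_v)\ge2$ for $u\le s$ and $v\ge t$. Hence $s+1\in[i-K_2,i+1]$ is a cut time of the new path.

The new path has between $2M-K_2$ and $2M$ steps, and its probability is at least $\Delta^{-K_1}$ times that of the original. It has a bounded number of preimages, since $s$, $t$, $r$ and the deleted segment each have boundedly many possible values. So, for one of the $K_2+1$ possible lengths, the walk of that length has a cut time in $[i-K_2,i+1]$ with probability at least $c$. Such a time is also a cut time of the initial segment $X[0,M]$.
\end{proof}

\subsection{A depth statistic}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $S=\lfloor\min\{n/4,\sqrt{m/n}\}\rfloor$. If $S$ is bounded by a constant, the theorem follows from \eqref{eq:linear}. We may therefore assume that $S$ is large, and must show that $\Gap(\tP)\le C/(nS)$. Note that $S^3\le S^2n\le m$ and $n\max_x\pi(x)\le\Delta/S^2\le1/2$.

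For a visited vertex $x$, let $\Psi_x$ be the minimum of $S$ and the masses of all sides that contain $x$. For an unvisited vertex, let $\Psi_x=0$. We apply Lemma~\ref{lem:test} to this map.

\medskip
\noindent\textbf{Step 1. The size of the statistic.}

A vertex visited during $[S,n-1-S]$ lies in no side of mass less than $S$, for either path. At such a vertex $\Psi_x^+=\Psi_x^-=S$. This interval contains at least $n/2$ times. The expected number of pairs of these times at which the walk occupies the same vertex is at most $Cn\sum_{j\le n}\rho_j\le Cn$. By Cauchy--Schwarz and Jensen's inequality, the expected number of distinct vertices visited in the interval is at least $cn$. Thus
\begin{equation}\label{eq:size}
\E|\Psi^+|^2\ge cnS^2.
\end{equation}

\medskip
\noindent\textbf{Step 2. The effect of adding one state.}

Let $r\ge1$ be the largest $j\le n-1$ with $X_j\approx X_0$. Let $b$ be the first cut time of $X[0,n-1]$, with $b=\infty$ if there is none. Then $b\ge r$. We claim that
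\begin{equation}\label{eq:change}
|\Psi^+-\Psi^-|^2\le2S+2\min\{r,S\}\min\{b,S\}^2.
\end{equation}
By Step~1, at most $2S$ coordinates differ. This proves the claim when $r>S$.

Suppose that $r\le S$. A time $i\ge\max\{r,2\}$ is a cut time of both paths or of neither. So the two paths have the same final sides of mass less than $S$. If $x\notin\{X_0,\dots,X_{r-1}\}$, the initial sides containing $x$ belong to cut times $i>r$, and their masses in the two paths differ by one. Hence $|\Psi_x^+-\Psi_x^-|\le1$. If $x\in\{X_0,\dots,X_{r-1}\}$, then all visits to $x$ precede $b$, so both $\Psi_x^+$ and $\Psi_x^-$ lie in $[0,\min\{b,S\}]$. This proves \eqref{eq:change}.

\medskip
\noindent\textbf{Step 3. The first cut time.}

We show that
\begin{equation}\label{eq:tail}
\Pp\bigl(b>k\mid X[0,j]\bigr)\le C/k,\qquad 4\le 4j\le k\le S.
\end{equation}
We may assume that $k$ is large. Put $\ell=\lceil k^{2/(\theta-1)}\rceil$. Since $\theta>3$, the ratio $k/\ell$ grows like a positive power of $k$. Place at least $k/(5\ell)$ consecutive intervals of length $2\ell$ in $[k/2,k]$. By Lemma~\ref{lem:cut}, conditionally on the past, the path on each interval has a cut time within $K$ of its midpoint with probability at least $c$. The conditional probability that this fails on every interval is at most $(1-c)^{k/(5\ell)}\le C/k$.

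If one of these local cut times is not a cut time of $X[0,n-1]$, there are $s\le k$ and $t\ge k/2$ with $t-s\ge\ell/2$ and $X_s\approx X_t$. For such a pair, $t-\max\{s,j\}\ge\ell/2$. By the Markov property at time $\max\{s,j\}$, the conditional probability that such a pair exists is at most
\[
Ck\sum_{\ell/2\le l\le n}\rho_l\le Ck\Bigl(\frac1{k^2}+\frac nm\Bigr)\le\frac Ck.
\]
The last step uses $k^2n\le m$. This proves \eqref{eq:tail}.

\medskip
\noindent\textbf{Step 4. Summation.}

By \eqref{eq:tail}, $\E[\min\{b,S\}^2\mid X[0,j]]\le16j^2+CS$. The event $\{r=j\}$ is contained in $\{X_j\approx X_0\}$, which is determined by $X[0,j]$ and has probability at most $C\rho_j$. Therefore
\begin{align*}
\E\bigl[\min\{r,S\}\min\{b,S\}^2\bigr]
&\le C\sum_{j\le S}(j^3+jS)\rho_j+CS^3\sum_{S<j<n}\rho_j\\
&\le C\Bigl(S+\frac{S^3n}m\Bigr)\le CS.
\end{align*}
So $\E|\Psi^+-\Psi^-|^2\le CS$. Lemma~\ref{lem:test} and \eqref{eq:size} give $\Gap(\tP)\le C/(nS)$.
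\end{proof}

\section{The expander case}\label{sec:expander}

\begin{proof}[Proof of Theorem~\ref{thm:expander}]
On a connected simple graph, $\min_x\pi(x)\ge m^{-2}$. The spectral bound on the mixing time \cite[Chapter~12]{LP} then gives $\tmix\le C\trel\log m$. Also $\nabla\le m\,\trel^3$. Substituting both estimates into \eqref{eq:main-uniform} proves \eqref{eq:graphs}.

Under the additional hypotheses, $\trel\le1/(1-\lambda)$, and \eqref{eq:main} becomes
\[
\Gap(\tP)^{-1}\le C\min\{n^2,\ n\log m+\sqrt{nm}\}.
\]
When $n\le m/(\log m)^2$, the term $n\log m$ is at most $\sqrt{nm}$. For the other direction, the spectral decomposition gives $P^j(x,y)\le\Delta/m+\sqrt\Delta\,\lambda^j$. Hence \eqref{eq:heat} holds with $\theta=4$, and Theorem~\ref{thm:upper} completes the proof of \eqref{eq:expander}.
\end{proof}

\section{The torus case}\label{sec:torus}

Let $P$ be simple random walk on $\Z_L^d$, so that $m=L^d$. Constants depend only on $d$. We use the standard estimates (see \cite{LP,Lawler})
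\begin{equation}\label{eq:torus-facts}
\trel\asymp\tmix\asymp L^2,\qquad P^j(x,y)\le C\bigl((j+1)^{-d/2}+L^{-d}\bigr).
\end{equation}
The eigenvalues are $d^{-1}\sum_{i}\cos(2\pi k_i/L)$, for $k\in\Z^d\cap(-L/2,L/2]^d$. Consequently
\begin{equation}\label{eq:torus-triangle}
\nabla\asymp L^6\sum_{k\ne0}|k|^{-6}\asymp
\begin{cases}
L^6,&d\le5,\\
L^6\log L,&d=6,\\
L^d,&d\ge7.
\end{cases}
\end{equation}
Dimension six needs one further estimate.

\begin{proposition}[The logarithmic correction]\label{prop:six}
If $d=6$ and $L^2\le n\le L^2(\log L)^{1/3}$, then $\Gap(\tP)\le C/n^2$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:torus}]
All the lower bounds on $\Gap(\tP)$ follow from Theorem~\ref{thm:main}, \eqref{eq:torus-facts} and \eqref{eq:torus-triangle}. In the other direction, \eqref{eq:linear} gives $\Gap(\tP)^{-1}\ge cnL^2$ in every dimension. This settles $d\le5$. For $d\ge7$, Theorem~\ref{thm:upper} with $\theta=d/2$ supplies the other term of \eqref{eq:torus-all}, and the choice $n=\lceil L^{d/3}\rceil$ gives \eqref{eq:torus-inf}. For $d=6$, apply Proposition~\ref{prop:six} with $n=\lfloor L^2(\log L)^{1/3}\rfloor$.
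\end{proof}

\subsection{A smoothed cut-point statistic in dimension six}

A contact between an end of the path and its body destroys many cut points at once. To gain the logarithm, we let each cut point fade gradually as its two sides approach each other.

\begin{proof}[Proof of Proposition~\ref{prop:six}]
By \eqref{eq:linear}, we may assume that $L$ is large. Here \eqref{eq:heat} holds with $\theta=3$, and $m\le n^3\le m\log L$. Put
\[
R=L^{1/4},\qquad s=\lfloor L^{1/30}\rfloor,\qquad\ell=\lfloor\sqrt s/5\rfloor,\qquad g=G_s.
\]
The kernel $g$ is symmetric and vanishes at distances greater than $s$. For two points at distance $r$, sum the local central limit lower bound in $\Z^6$ over the times in $[(r+1)^2,2(r+1)^2]$ of the correct parity. This gives
\begin{equation}\label{eq:green}
g(x,y)\ge c\,(1+\dist(x,y))^{-4}\qquad\text{if }\dist(x,y)\le2\ell+1.
\end{equation}

For a cut time $i$ of a path $u$, let $J_i$ be the sum of $g(u_a,u_b)$ over all $a<i<b$ such that both $u_a$ and $u_b$ are at distance greater than $R$ from $u_i$. Put
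\[
\chi_i:=\Bigl(1-\frac{J_i}{c_0\log L}\Bigr)_+,
\]
where $c_0>0$ is chosen in Step~2. Put $\chi_i=0$ if $i$ is not a cut time. At a cut point $u_i$, let $\Psi$ equal $\chi_i$ times the smaller mass of its two sides. At all other vertices let $\Psi=0$. This map depends only on the count vector. Superscripts $+$ and $-$ refer to $X[0,n-1]$ and $X[1,n-1]$, as in Lemma~\ref{lem:test}.

\medskip
\noindent\textbf{Step 1. The size of the statistic.}

By Lemma~\ref{lem:cut}, the expected number of cut times in $[n/3,2n/3]$ is at least $cn$. If $i$ is a cut time with $J_i^+>0$, there are $a<i<b$ with $b-a>R$ and $\dist(X_a,X_b)\le s$. Uniformly in $i$, this has probability at most
\[
Cs^6\sum_{R<l\le n}l\rho_l\le Cs^6\Bigl(\frac1R+\frac{n^2}m\Bigr)=o(1).
\]
So on average at least $cn$ cut times in $[n/3,2n/3]$ have $\chi_i^+=1$, and
\begin{equation}\label{eq:six-size}
\E|\Psi^+|^2\ge cn^3.
\end{equation}

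\medskip
\noindent\textbf{Step 2. A contact usually produces a large interaction.}

For $v>2\ell$, put $\Gamma_v:=\sum_{a,b=1}^\ell g(X_a,X_{v+b})$. We show that, if $c_0$ is small enough,
\begin{equation}\label{eq:contact}
\Pp\bigl(X_v\approx X_0,\ \Gamma_v<c_0\log L\bigr)\le\frac{C\rho_v}{\log L}.
\end{equation}
Let $\xi_a,\zeta_a\in\Z^6$ be the sums of the first $a$ increments after time $0$ and after time $v$, respectively. Set
\[
y_{ab}:=1+|\xi_a|^2+|\zeta_b|^2,\qquad U:=\sum_{a=1}^\ell\frac{|\xi_a|^2+|\zeta_a|^2}{a^2}.
\]
If $X_v\approx X_0$, then \eqref{eq:green} gives $\Gamma_v\ge c\sum_{a,b\le\ell}y_{ab}^{-2}$. On that event, H\"older's inequality yields
\[
c\log L\le\sum_{a,b\le\ell}\frac1{(a+b)^2}
\le\Bigl(\sum_{a,b\le\ell}y_{ab}^{-2}\Bigr)^{1/3}\Bigl(\sum_{a,b\le\ell}\frac{y_{ab}}{(a+b)^3}\Bigr)^{2/3}
\le C\,\Gamma_v^{1/3}(1+U)^{2/3}.
\]
We can therefore fix $c_0$ so that the event in \eqref{eq:contact} forces $U>4\log L$.

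The process $|\xi_a|^2-a$ is a martingale. Hence $\Cov(|\xi_a|^2,|\xi_b|^2)=\Var(|\xi_a|^2)\le Ca^2$ for $a\le b$. It follows that $\E U\le2\log L$ and $\Var(U)\le C\log L$. Chebyshev's inequality gives $\Pp(U>4\log L)\le C/\log L$. Finally, given $X_0$ and the increments that define $U$, the event $X_v\approx X_0$ has probability at most $C\rho_{v-\ell}\le C\rho_v$. This proves \eqref{eq:contact}.

\medskip
\noindent\textbf{Step 3. The change at one cut time.}

Let $i>2\ell$. If $i$ is a cut time of both paths, then
\[
0\le J_i^+-J_i^-\le H_i:=\sum_{i<v<n}g(X_0,X_v).
\]
By the Markov property, translation invariance and \eqref{eq:heat},
\begin{align*}
\E H_i^2&\le2\sum_{i<v<n}\ \sum_{l=0}^n\sum_{x,y}P^v(0,x)\,g(0,x)P^l(x,y)g(y,0)\\
&\le C\sum_{i<v<n}\rho_v\sum_{a,b=0}^s\sum_{l=0}^n\rho_{a+l+b}
\le C\log L\sum_{i<v<n}\rho_v.
\end{align*}
In this case $|\chi_i^+-\chi_i^-|\le H_i/(c_0\log L)$.

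The only other way for $\chi_i$ to change is that $i$ is a cut time of $X[1,n-1]$ but not of $X[0,n-1]$. Then $X_v\approx X_0$ for some $v$ with $i<v<n$. Suppose that
\[
v<n-\ell,\qquad\dist(X_0,X_i)>2R,\qquad\Gamma_v\ge c_0\log L.
\]
All vertices appearing in $\Gamma_v$ are within distance $\ell+1\le R$ of $X_0$, hence farther than $R$ from $X_i$. So $J_i^-\ge\Gamma_v$, and $\chi_i^-=0=\chi_i^+$. A change therefore requires one of the three conditions to fail. A contact with $v\ge n-\ell$ has probability at most $C\ell/m$. The second condition fails with probability at most $CR^6\rho_i$. The third is covered by \eqref{eq:contact}. Altogether,
\begin{equation}\label{eq:one-cut}
\E(\chi_i^+-\chi_i^-)^2\le C\Bigl(\frac1{\log L}\sum_{i<v<n}\rho_v+\frac\ell m+R^6\rho_i\Bigr),\qquad i>2\ell.
\end{equation}

\medskip
\noindent\textbf{Step 4. Summation.}

The smaller mass at a cut time $i$ is at most $i$, and it changes by at most one when $X_0$ is added. Hence
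\[
|\Psi^+-\Psi^-|^2\le2n+2\sum_{i<n}i^2(\chi_i^+-\chi_i^-)^2.
\]
Since $n^3\le m\log L$, we have $\sum_{v<n}v^3\rho_v\le2n\log L$ and $\sum_{i<n}i^2\rho_i\le C\log L$. Use the trivial bound for $i\le2\ell$ and \eqref{eq:one-cut} for the other times. This gives
\[
\E|\Psi^+-\Psi^-|^2\le C\bigl(n+\ell^3+\ell\log L+R^6\log L\bigr)\le Cn,
\]
because $R^6=L^{3/2}$ and $n\ge L^2$. Lemma~\ref{lem:test} and \eqref{eq:six-size} complete the proof.
\end{proof}

\section{What remains of the comparison problem}\label{sec:remaining}

Theorem~\ref{thm:main} proves \eqref{eq:question} for every family of chains with $\tmix+\nabla^{1/3}=O(\trel)$. Among tori of a fixed dimension this condition is also necessary. Since $\tmix\asymp\trel$ in every dimension, the tori also show that replacing $\trel$ by $\tmix$ would not repair \eqref{eq:question}.

Our bounds leave a logarithmic gap in two ranges. On $\Z_L^6$, the bound \eqref{eq:main} has the correct order except possibly when $L^2(\log L)^{1/3}<n<L^2\log L$. There it is within a factor $O((\log L)^{1/3})$ of the truth. On expanders with $n>m/(\log m)^2$, it is within a factor $O(\log m)$.

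The bound is not sharp for every individual kernel. For i.i.d.\ sampling the gap equals $1/n$ whatever the value of $m$ \cite[Proposition~6.1]{XXZ}, because the counts carry no information about the order. We do not know a formula for the order of $\Gap(\tP)$ that covers such dense kernels together with the sparse ones treated here.

\end{document}
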